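\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Mhat}{\hat{\mathcal{M}}}
\newcommand{\Mstar}{\mathcal{M}^{\star}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\err}[1]{\mathcal{E}_{\mathrm{#1}}}

\title[A Short Proof of Deviation Bounds]{A Short Proof of Distribution-free Deviation Bounds for Model Selection with Cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

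\begin{document}

\begin{abstract}
Cross-validation may select a model that contains no optimal hypothesis. Marcondes and Peixoto bounded the probability of this event in terms of VC dimension. They first show that the risk of every candidate model is well estimated, with one argument for bounded losses and another for unbounded losses. We show that this step can be left out. The selected model does at least as well as the target model on some split of the data, and two comparisons on that split give both bounds, slightly sharpened, in a few lines. Their theorems also assert that the selected model converges to the simplest optimal model. That assertion is false as stated, so we give counterexamples and prove corrected versions. For unbounded losses, we also replace an auxiliary uniform bound, which fails under the stated moment condition, by one-sided estimates that suffice for our proof.
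\end{abstract}

\maketitle

\section{Introduction}

When it is not known which hypothesis space suits a learning problem, one may list several candidates, choose among them by cross-validation, and learn on the winner. If the winner contains no optimal hypothesis, further training cannot undo the choice. A theory of this procedure must therefore bound the probability of such a choice.

Marcondes and Peixoto \cite{MP} give bounds of this kind for an arbitrary finite collection of models of finite VC dimension. They treat selection as an estimation problem: if all the cross-validation scores are close to the true risks of the models, then the least score belongs to an optimal model. Most of their proof is spent on showing that the scores are close.

In this paper we obtain the same bounds without estimating the risk of any model. We look at the selected model, the target model, and one split of the data on which the first scores no worse than the second. The average over the splits then disappears, and absolute and relative errors can be handled together.

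\section{Background}

Let $\Mhat$ be the model selected by cross-validation, and let $\Mstar$ be a candidate of least VC dimension among those of least risk $L$. The main theorem of \cite{MP} is Theorem~4.3 for bounded losses, with Theorem~5.3 as its version for unbounded losses. It makes two assertions. The first is a finite-sample bound for $\PP(L(\Mhat)\neq L(\Mstar))$ in terms of given tail bounds for the training and validation samples. The bounds for the excess risk of the whole procedure are built on it. The second is that $\PP(\Mhat=\Mstar)\to1$ whenever the empirical risks converge uniformly with probability one.

\subsection{Related work}

The framework of \cite{MP} goes back to Marcondes, Simonis and Barrera \cite{MSB1,MSB2}. We know of no proof of its main bounds outside this line of work. In \cite{MP}, the bounded case rests on a tail bound for the largest error of the scores (Lemmas~11.1 and~11.2). The unbounded case has a separate proof, which splits the upper tail according to the ratio between the risk of a fitted hypothesis and the risk of its model. Patil et al.\ \cite[Proposition~2.1]{PKWR} also pass through the largest error of the scores, in additive and multiplicative forms.

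Our basic tool is classical: a hypothesis that wins an empirical comparison is worse than the loser by at most twice the estimation error \cite[Lemma~8.2]{DGL}. A relative form for empirical risk minimizers appears in the appendix of \cite{MP}. We prove the form we need and claim no novelty for it. Comparing the selected candidate with an oracle is also standard, both for a single split \cite{BM}, \cite[Chapter~4]{MRT} and for several \cite{VDL}. Those analyses condition on the training data and apply a concentration inequality to each candidate, so their bounds have a different form from the ones studied here. Cornec \cite{Cornec} proves VC bounds for the cross-validation score of a single model.

Shao \cite{Shao} and Zhang \cite{Zhang} showed that cross-validation with the usual split ratios fails to identify the smallest correct linear model; see also \cite[Section~7]{AC}. Our counterexamples to the second assertion are instances of this phenomenon. The remedy of taking the simplest nearly optimal model is the idea behind the one-standard-error rule \cite{BFOS} and Lei's method \cite{Lei}.

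For unbounded losses, uniform bounds under moment conditions are given in \cite{Vapnik,CGM} and, in one-sided form, in \cite{EEP}. We use Vapnik's reduction to level sets \cite{Vapnik} and the standard truncation method (see \cite[Section~5.2]{Alquier}). Proposition~\ref{prop:envelope} reflects the known fact that a two-sided uniform strong law for a class with bounded means requires an integrable envelope \cite[Section~2.4]{VW}.

\subsection{Main contributions}

We prove the first assertion of the main theorem under its original hypotheses, for bounded and unbounded losses at once. The proof consists of a pigeonhole step, two empirical comparisons and one union bound. It uses no external result, no conditioning, and no independence between training and validation samples. It also gives slightly more than \cite{MP}: the training term involves only $\Mstar$, in place of a sum over all maximal models, and a factor $2$ disappears in the unbounded case.

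We do not prove the second assertion, because it is false. We show that its hypothesis gives $L(\Mhat)=L(\Mstar)$ eventually, and that the stated conclusion holds under a further condition or after a small change in the selection rule.

Finally, the tail bounds assumed in the unbounded case are supplied in \cite{MP} by Proposition~5.2, whose two-sided part is also false. Our proof needs only one-sided estimates, and we derive these from the moment condition.

\subsection{Paper structure}

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the deviation bounds. Sections~\ref{sec:conv} and~\ref{sec:moment} state the two corrections, and Section~\ref{sec:final} has some final remarks. The proofs are in Section~\ref{sec:proofs}. The proof of the main bounds, in Section~\ref{sec:mainproof}, is independent of the corrections. Appendix~\ref{app} states the VC inequality.

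\section{Model selection in Statistical Learning}
\label{sec:prelim}

Let $\cD_N=(Z_1,\dots,Z_N)$ be independent copies of a random vector $Z$ with law $P$. Let $\cH$ be a set of hypotheses and $\ell(z,h)\ge0$ a loss function. We write $L(h)=\EE\,\ell(Z,h)<\infty$ for the risk of $h$, and $L_S(h)$ for its mean loss on a sample $S$. As in \cite{MP}, all minima below are assumed to be attained, and all suprema and selections to be measurable.

The candidate models form a finite collection $\CC$ of subsets of $\cH$ whose union is $\cH$. The set $\Max\CC$ of models that are maximal for inclusion also covers $\cH$. We denote by $d(\cM)$ the VC dimension of the family of level sets
\begin{equation}
\label{eq:level}
\{z:\ell(z,h)\ge\beta\},\qquad h\in\cM,\quad 0<\beta<\sup\ell,
\end{equation}
and assume that $d(\CC)=\max_{\cM\in\CC}d(\cM)$ is finite.

\subsection{Model risk estimation}

The risk of a model is $L(\cM)=\min_{h\in\cM}L(h)$, attained at $h^\star_{\cM}$. Fix $m$ splits $(T_j,V_j)$, each consisting of disjoint training and validation subsamples of $\cD_N$ of sizes $N_t$ and $N_v$. Let $\hat h^{(j)}_{\cM}$ minimize $L_{T_j}$ on $\cM$. The cross-validation score of $\cM$ is
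\begin{equation}
\label{eq:score}
\hat L(\cM)=\frac1m\sum_{j=1}^m L_{V_j}\big(\hat h^{(j)}_{\cM}\big).
\end{equation}
A single validation sample is the case $m=1$. In $k$-fold cross-validation, $V_1,\dots,V_k$ are equal blocks that partition $\cD_N$, and $T_j$ is the complement of $V_j$.

\subsection{Target model and estimation errors}

The target model $\Mstar$ has least VC dimension among the minimizers of $L$ on $\CC$, and the selected model $\Mhat$ has least VC dimension among the minimizers of $\hat L$. In \cite{MP} these are equivalence classes; here they are arbitrary representatives. We write $\cM\sim\Mstar$ if $\cM$ has the same risk and dimension as $\Mstar$, and we read the event $\Mhat=\Mstar$ of \cite{MP} as $\Mhat\sim\Mstar$.

The hypothesis $h^\star=h^\star_{\Mstar}$ minimizes $L$ on $\cH$. As in \cite{MP}, we assume that some model is not optimal, and set
\[
\epsilon^\star=\min\{L(\cM)-L(\Mstar):\cM\in\CC,\ L(\cM)>L(\Mstar)\},
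\qquad L_{\max}=\max_{\cM\in\CC}L(\cM).
\]

In the \emph{bounded case}, errors are absolute and we put $w(h)=1$. In the \emph{unbounded case}, \cite{MP} assumes $\ell\ge1$ and uses relative errors, and we put $w(h)=L(h)$. In both cases, define
\[
e_S(h)=\frac{L_S(h)-L(h)}{w(h)},\qquad
\Delta(f,g)=\frac{L(f)-L(g)}{w(f)}.
\]
Let $\tilde\cD_M$ be a sample of size $M$ from $P$, independent of $\cD_N$, and let $\tilde h_{\cM}$ minimize its empirical risk on $\cM$. The four estimation errors of \cite{MP} are
\begin{align*}
\err{I}&=\sup_{h\in\Mhat}|e_{\tilde\cD_M}(h)|, &
\err{II}&=\Delta(\tilde h_{\Mhat},h^\star_{\Mhat}),\\
\err{III}&=\Delta(h^\star_{\Mhat},h^\star), &
\err{IV}&=\Delta(\tilde h_{\Mhat},h^\star).
\end{align*}
Note that $\err{III}>0$ exactly when $L(\Mhat)\neq L(\Mstar)$.

\section{Learning via model selection with bounded or unbounded loss functions}
\label{sec:main}

\subsection{Risk of the selected model}

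The hypothesis of \cite[Theorems~4.3 and~5.3]{MP} is that, for all $j$, $\cM\in\CC$ and $\epsilon>0$,
\begin{equation}
\label{eq:hyp}
\begin{aligned}
\PP\Big(\sup_{h\in\cM}|e_{T_j}(h)|>\epsilon\Big)&\le B_{N_t,\epsilon}(d(\cM)),\\
\PP\Big(\sup_{h\in\cM}|e_{V_j}(h)|>\epsilon\Big)&\le \hat B_{N_v,\epsilon}(d(\cM)),
\end{aligned}
\end{equation}
where $B_{n,\epsilon}(d)$ and $\hat B_{n,\epsilon}(d)$ increase with $d$ and tend to zero as $n\to\infty$. For $s,t>0$, put
\[
Q(s,t)=m\Big[B_{N_t,t}(d(\Mstar))+\sum_{\cM\in\Max\CC}\hat B_{N_v,s}(d(\cM))\Big].
\]

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:hyp}. In both cases, for all $s,t>0$,
\begin{equation}
\label{eq:main}
\PP(\err{III}>2s+2t)\le Q(s,t).
\end{equation}
In particular, let $\epsilon\ge0$, $\eta=\max\{\epsilon,\epsilon^\star\}$ and $\delta=\eta/(2L_{\max})$. In the bounded case,
\begin{equation}
\label{eq:bounded}
\PP(\err{III}>\epsilon)\le Q\Big(\frac\eta4,\frac\eta8\Big).
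\end{equation}
In the unbounded case,
\begin{equation}
\label{eq:unbounded}
\PP\Big(\err{III}>\frac{\epsilon}{L(\Mstar)}\Big)
\le Q\Big(\frac{\delta(1-\delta)}2,\frac{\delta(1-\delta)}4\Big)
\end{equation}
if $\delta<1$, and the probability is zero otherwise. For $\epsilon=0$, these are bounds for $\PP(L(\Mhat)\ne L(\Mstar))$.
\end{theorem}

Since $\Mstar$ lies in some maximal model, monotonicity in $d$ gives
\begin{align*}
Q(s,t)&\le m\sum_{\cM\in\Max\CC}\big[B_{N_t,t}(d(\cM))+\hat B_{N_v,s}(d(\cM))\big]\\
&\le m\,|\Max\CC|\,\big[B_{N_t,t}(d(\CC))+\hat B_{N_v,s}(d(\CC))\big].
\end{align*}
With these larger right-hand sides, \eqref{eq:bounded} is the bound of \cite[Theorem~4.3]{MP} for $\epsilon=0$ and that of \cite[Theorem~4.6]{MP} for $\epsilon>0$. In the same way, \eqref{eq:unbounded} gives the bounds of \cite[Theorems~5.3 and~5.6]{MP}, with $m$ in place of $2m$.

\subsection{Deviation bounds for the other estimation errors}

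The remaining errors are bounded as in \cite{MP}. We include this short step for completeness.

\begin{corollary}
\label{cor:others}
For each fixed $\cM\in\CC$, suppose that $\sup_{h\in\cM}|e_{\tilde\cD_M}(h)|$ and $\Delta(\tilde h_{\cM},h^\star_{\cM})$ exceed any $\epsilon>0$ with probabilities at most $B^{I}_{M,\epsilon}(d(\cM))$ and $B^{II}_{M,\epsilon}(d(\cM))$, respectively. Then
\begin{gather*}
\PP(\err{I}>\epsilon)\le\EE\big[B^{I}_{M,\epsilon}(d(\Mhat))\big],\qquad
\PP(\err{II}>\epsilon)\le\EE\big[B^{II}_{M,\epsilon}(d(\Mhat))\big],\\
\PP(\err{IV}>\epsilon)\le\EE\big[B^{II}_{M,\epsilon/2}(d(\Mhat))\big]+\PP(\err{III}>\epsilon/2).
\end{gather*}
\end{corollary}

Together with Theorem~\ref{thm:main} and $d(\Mhat)\le d(\CC)$, this yields Theorems~4.5 and~5.5 and Corollaries~4.8 and~5.7 of \cite{MP}.

\section{Convergence to the target model}
\label{sec:conv}

The second assertion of \cite[Theorems~4.3 and~5.3]{MP} is that $\PP(\Mhat\sim\Mstar)\to1$ whenever
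\begin{equation}
\label{eq:as}
\rho_N:=\max_j\,\sup_{h\in\cH}\,\max\{|e_{T_j}(h)|,|e_{V_j}(h)|\}\longrightarrow0
\quad\text{almost surely.}
\end{equation}
The argument given there passes from $\hat L(\cM)\to L(\cM)$ to $\PP(\hat L(\cM)=L(\cM))\to1$, which does not follow. When two models have the same risk, arbitrarily small errors can decide between them.

\begin{proposition}
\label{prop:counter}
Consider $k$-fold cross-validation with $k\ge2$ fixed, or a single split with $N_t=N_v$. There is a problem with the $0$--$1$ loss for which \eqref{eq:hyp} and \eqref{eq:as} hold and
\[
\liminf_{N\to\infty}\PP(\Mhat\not\sim\Mstar)>0.
\]
There is also such a problem in the unbounded case, with a unique optimal hypothesis and with $\sup_h\ell(Z,h)$ having moments of all orders.
\end{proposition}

Hence Theorems~4.4 and~5.4 of \cite{MP}, which assert almost sure convergence for these schemes, also fail as stated. The following does hold.

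\begin{theorem}
\label{thm:conv}
Assume \eqref{eq:as}. In both cases, with probability one, the following hold for all large $N$.
\begin{itemize}
\item[(a)] $L(\Mhat)=L(\Mstar)$.
\item[(b)] $\Mhat\sim\Mstar$, provided that all optimal models have the same VC dimension, or that $\inf_{h\ne h^\star}L(h)>L(h^\star)$.
\item[(c)] Let $\gamma_N>0$ satisfy $\gamma_N\to0$ and $\rho_N/\gamma_N\to0$ almost surely. If $\tilde\cM$ has least VC dimension among the models with $\hat L(\cM)\le\hat L(\Mhat)+\gamma_N$, then $\tilde\cM\sim\Mstar$.
\end{itemize}
\end{theorem}

Part (b) applies to every finite $\cH$ with a unique optimal hypothesis, and so to the classification experiment of \cite{MP}. For a bounded loss and a fixed number of folds, \eqref{eq:vcloss} and the Borel--Cantelli lemma give $\rho_N\le N^{-1/3}$ eventually. In that setting \eqref{eq:as} holds, and (c) applies with $\gamma_N=N^{-1/4}$, for every distribution.

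\begin{remark}
The second assertion is used in \cite[Theorems~6.1 and~6.3]{MP} to show that errors I and II tend to zero when $\cD_N$ is reused in place of $\tilde\cD_M$. This conclusion remains true. By Lemma~\ref{lem}(a), these errors satisfy $\err{II}\le2\err{I}\le2\max_{\cM\in\CC}\sup_{h\in\cM}|e_{\cD_N}(h)|$, and the last quantity tends to zero in probability under the hypotheses of those theorems.
\end{remark}

\section{Unbounded loss functions under a moment condition}
\label{sec:moment}

For bounded losses, \eqref{eq:hyp} follows from the VC inequality. In the unbounded case, \cite[Proposition~5.2]{MP} asserts that it follows from finite VC dimension when, for some $p>1$, the true and empirical $p$-th moments of the loss are bounded over $\cH$. The next result refutes this.

\begin{proposition}
\label{prop:envelope}
There is a problem in the unbounded case with $d(\cH)=2$, $\sup_h\EE\,\ell(Z,h)^2\le3$ and $\sup_h\ell(z,h)<\infty$ for every $z$, such that
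\[
\PP\Big(\sup_{h\in\cH}e_{\cD_N}(h)\ge1\Big)\ge1-\exp(-1/2)\qquad\text{for all }N.
\]
\end{proposition}

The faulty step is in the proof of \cite[Theorem~A.14]{MP}. A denominator $A^{1/p}$, where $A\ge1$ is an empirical moment, is replaced by $A^{1/\sqrt p}$. This makes the event smaller, whereas the argument needs it to be larger.

The example concerns only overestimation of the risk. Our proof has to control overestimation for just one hypothesis per sample, so the bounds for errors II, III and IV can be recovered. Assume that, for some $1<p\le2$ and $\tau<\infty$,
\begin{equation}
\label{eq:moment}
\EE\,\ell(Z,h)^p\le\tau^pL(h)^p\qquad\text{for all }h\in\cH.
\end{equation}
The moment condition of \cite{MP} implies this, after lowering $p$ to $2$ if necessary. For $s>0$, put $c_s=(2\tau^p/s)^{1/(p-1)}$ and
\[
R_{n,s}(d)=8(n+1)^d\exp\Big(-\frac{ns^2}{128c_s^2}\Big)+\frac{\tau^p(1+s^{-2})}{n^{p-1}}.
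\]

\begin{theorem}
\label{thm:moment}
In the unbounded case, assume \eqref{eq:moment} in place of \eqref{eq:hyp}. Then \eqref{eq:main} and \eqref{eq:unbounded} hold with $B=\hat B=R$, and the bounds for $\err{II}$ and $\err{IV}$ in Corollary~\ref{cor:others} hold with $B^{II}_{M,\epsilon}=R_{M,\epsilon/2}$. In particular, if $m$ is fixed and $N_t,N_v,M\to\infty$, then errors II, III and IV tend to zero in probability.
\end{theorem}

\section{Final Remarks}
\label{sec:final}

A poor model can be selected only if, on some split, the validation sample misjudges the selected model's fit against the target model's fit, or the training sample misjudges the latter against $h^\star$. The deviation bounds need nothing more. In particular, the proof of Theorem~\ref{thm:main} allows every model other than $\Mstar$ to be trained by an arbitrary rule with values in that model.

The argument keeps the factor $m$ of \cite{MP}, so it gives no guidance on the number of folds. Under the moment condition alone we have shown convergence in probability, and we make no claim of almost sure convergence.

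\section{Proof of results}
\label{sec:proofs}

\subsection{Results of Section~\ref{sec:main}}
\label{sec:mainproof}

\begin{lemma}
\label{lem}
Let $f,g,h\in\cH$ and $a,b,s\ge0$.
\begin{itemize}
\item[(a)] If $L_S(f)\le L_S(g)$, $e_S(f)\ge-s$ and $e_S(g)\le s$, then $\Delta(f,g)\le2s$.
\item[(b)] If $\Delta(f,g)\le a$ and $\Delta(g,h)\le b$, then $\Delta(f,h)\le a+b$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $L(g)\le L(f)$. Then $w(g)\le w(f)$, and
\[
L(f)-s\,w(f)\le L_S(f)\le L_S(g)\le L(g)+s\,w(f).
\]
(b) For $w=1$, add the inequalities. For $w=L$ we have $\Delta\le1$, so we may assume $a+b<1$. Then $L(h)\ge(1-a)(1-b)L(f)\ge(1-a-b)L(f)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $\hat L(\Mhat)\le\hat L(\Mstar)$, the same inequality holds for some term $j$ of the average \eqref{eq:score}. For $f=\hat h^{(j)}_{\Mhat}$ and $g=\hat h^{(j)}_{\Mstar}$, we thus have
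\[
L(h^\star_{\Mhat})\le L(f),\qquad L_{V_j}(f)\le L_{V_j}(g),\qquad L_{T_j}(g)\le L_{T_j}(h^\star).
\]
Lemma~\ref{lem}, applied along $h^\star_{\Mhat},f,g,h^\star$, gives $\err{III}\le0+2s+2t$ as soon as
\begin{equation}
\label{eq:four}
e_{V_j}(f)\ge-s,\qquad e_{V_j}(g)\le s,\qquad e_{T_j}(g)\ge-t,\qquad e_{T_j}(h^\star)\le t.
\end{equation}
If \eqref{eq:four} fails then, for one of the $m$ splits, $|e_{V_j}|$ exceeds $s$ somewhere on a maximal model or $|e_{T_j}|$ exceeds $t$ somewhere on $\Mstar$. The union bound gives \eqref{eq:main}.

On the event in \eqref{eq:bounded} or \eqref{eq:unbounded}, the difference $L(\Mhat)-L(\Mstar)$ exceeds $\epsilon$. Being positive, it is also at least $\epsilon^\star$, and hence at least $\eta$. So $\err{III}\ge\eta>\frac34\eta$ in the bounded case, and $1>\err{III}\ge2\delta>\frac32\delta(1-\delta)$ in the unbounded case, where the event is therefore empty if $\delta\ge1$. In each case the last number is $2s+2t$ for the stated $s$ and $t$, so \eqref{eq:main} applies.
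\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:others}}]
Conditioning on $\cD_N$ fixes $\Mhat$ and leaves the law of $\tilde\cD_M$ unchanged. This gives the first two bounds. The third follows because $\err{IV}\le\err{II}+\err{III}$ by Lemma~\ref{lem}(b).
\end{proof}

\subsection{Results of Section~\ref{sec:conv}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
The sample consists of $k$ independent blocks of size $n$, with $k=2$ for the single split. Each $V_j$ is a block and each $T_j$ is a union of blocks.

\emph{Bounded case.} Let $Z=(X,Y)$ with $X$ uniform on $\{1,2,3\}$. Let $Y=1$ when $X\le2$, and let $Y$ be uniform on $\{0,1\}$ when $X=3$. For $i=1,2,3$, let $\cM_i$ consist of the binary classifiers that vanish at all $x>i$, and let $\cH=\cM_3$. Under the $0$--$1$ loss, $\cM_i$ has $2^i$ level sets, and they shatter $(1,1),\dots,(i,1)$. Hence $d(\cM_i)=i$. The three models have risks $1/2$, $1/6$ and $1/6$, so $\Mstar=\cM_2$ and $\epsilon^\star=1/3$. Hoeffding's inequality gives \eqref{eq:hyp} with the bound $2^{d+1}\exp(-2n\epsilon^2)$, and Borel--Cantelli gives \eqref{eq:as}.

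Consider the event that every block contains $(1,1)$, contains $(2,1)$, and has more copies of $(3,1)$ than of $(3,0)$. By symmetry, and since a tie has vanishing probability, the probability of this event tends to $2^{-k}$. On it, every training sample has $\mathbf 1\{x\le i\}$ as its unique empirical risk minimizer in $\cM_i$. The empirical risk of this classifier on each block is strictly decreasing in $i$. Thus $\Mhat=\cM_3\not\sim\Mstar$.

\emph{Unbounded case.} Let $Z$ be standard normal, $\cH=[-1,1]$, $\ell(z,h)=1+(z-h)^2$ and $\CC=\{\{0\},\{1\},\cH\}$. Then $L(h)=2+h^2$ and $\epsilon^\star=1$. The level sets of a singleton are nested, and its dimension is $1$. Those of $\cH$ are complements of intervals and shatter $\{-1,1\}$, so $d(\cH)=2$. Hence $\Mstar=\{0\}$, and no other model is equivalent to it. With bars denoting means over $S$,
\[
\sup_{h\in\cH}|e_S(h)|\le\big|\overline{Z^2}-1\big|+2\big|\overline Z\big|.
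\]
The right-hand side has fourth moment $O(|S|^{-2})$. Markov's inequality gives \eqref{eq:hyp}, and Borel--Cantelli gives \eqref{eq:as}.

For $n\ge4$, consider the event that all block means lie in $(1/\sqrt n,2/\sqrt n)$. Its probability is $\PP(1<Z<2)^k>0$. On it, the mean $a$ of $T_j$ and the mean $b$ of $V_j$ lie in that interval. So $\hat h^{(j)}_{\cH}=a$ and
\[
L_{V_j}(a)-L_{V_j}(0)=a(a-2b)<0
\]
for every $j$. Thus $\hat L(\cH)<\hat L(\{0\})$ and $\Mhat\not\sim\Mstar$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:conv}}]
(a) Condition \eqref{eq:four} always holds with $s=t=\rho_N$, so $0\le\err{III}\le4\rho_N$. As $\err{III}$ takes values in a fixed finite set, it is eventually zero.

(b) Under the first condition, this follows from (a). For the second, note that Lemma~\ref{lem}(a) gives
\begin{equation}
\label{eq:fit}
0\le\Delta\big(\hat h^{(j)}_{\cM},h^\star_{\cM}\big)\le2\rho_N\qquad\text{for all $j$ and $\cM\in\CC$.}
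\end{equation}
The condition implies that $\inf_{h\ne h^\star}\Delta(h,h^\star)>0$ and that $h^\star_{\cM}=h^\star$ for every optimal $\cM$. Hence, eventually, every optimal model returns $h^\star$ on every split. These models then have the same score, which by (a) is the least one, and the tie is broken by VC dimension.

(c) By \eqref{eq:fit} and $|e_{V_j}|\le\rho_N$, we have $\hat L(\cM)=L(\cM)+O(\rho_N)$ for each of the finitely many models. Therefore
\[
\hat L(\cM)-\hat L(\Mhat)=L(\cM)-L(\Mstar)+o(\gamma_N).
\]
For large $N$, this is at most $\gamma_N$ exactly when $\cM$ is optimal.
\end{proof}

\subsection{Results of Section~\ref{sec:moment}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:envelope}}]
Let $\PP(Z=z)=1/(z(z+1))$ for $z=1,2,\dots$, so that $\PP(Z\ge z)=1/z$. Take $\cH=\{0,1,2,\dots\}$ and $\ell(z,h)=1+h\,\mathbf 1\{z=h\}$. Then $\sup_h\ell(z,h)=1+z$, and the loss of $h=0$ is constantly $1$. For $h\ge1$,
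\[
L(h)=1+\frac1{h+1}\le\frac32,\qquad \EE\,\ell(Z,h)^2=1+\frac{h+2}{h+1}\le3.
\]
The level sets are the empty set, the singletons and the whole space, so $d(\cH)=2$.

With probability $1-(1-\frac1{2N})^N\ge1-\exp(-1/2)$, some $Z_i$ is at least $2N$. The hypothesis $h=Z_i$ then has $L_{\cD_N}(h)\ge1+h/N\ge3\ge2L(h)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:moment}}]
Let $S$ be a sample of size $n$, with empirical law $P_S$. The variable $X_h=\ell(Z,h)/L(h)$ has mean $1$ and $\EE X_h^p\le\tau^p$.

\emph{Underestimation on a model $\cM$.} Let $W$ be the supremum of $|P-P_S|$ over the level sets \eqref{eq:level}. For $h\in\cM$, splitting the integral at $c_s$ gives
\[
-e_S(h)=\int_0^\infty(P-P_S)(X_h\ge u)\,du
\le c_sW+\EE(X_h-c_s)_+\le c_sW+\tau^pc_s^{1-p}.
\]
The last term equals $s/2$. Thus $e_S\ge-s$ on all of $\cM$ unless $W>s/(2c_s)$. By \eqref{eq:vc}, this exception has probability at most the first term of $R_{n,s}(d(\cM))$.

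\emph{Overestimation at a fixed $h$.} The probability that $X_h>n$ at some point of $S$ is at most $\tau^pn^{1-p}$. The variable $\min\{X_h,n\}$ has mean at most $1$ and second moment at most $\tau^pn^{2-p}$. By Chebyshev's inequality, its mean over $S$ exceeds $1+s$ with probability at most $\tau^pn^{1-p}s^{-2}$. So $\PP(e_S(h)>s)$ is at most the second term of $R_{n,s}$.

For each of the $m$ splits, apply the first estimate to $V_j$ on every maximal model and, with $t$ in place of $s$, to $T_j$ on $\Mstar$. Apply the second, at the same levels, to $V_j$ at $\hat h^{(j)}_{\Mstar}$ and to $T_j$ at $h^\star$. This is allowed because $\hat h^{(j)}_{\Mstar}$ is independent of $V_j$. Hence \eqref{eq:four} holds outside an event of probability at most $Q(s,t)$, computed with $B=\hat B=R$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

Finally, apply the two estimates to $\tilde\cD_M$, on $\cM$ and at $h^\star_{\cM}$. Lemma~\ref{lem}(a) gives $\PP(\Delta(\tilde h_{\cM},h^\star_{\cM})>\epsilon)\le R_{M,\epsilon/2}(d(\cM))$. This is the only hypothesis used for $\err{II}$ and $\err{IV}$ in the proof of Corollary~\ref{cor:others}.
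\end{proof}

\appendix
\section{Vapnik--Chervonenkis theory}
\label{app}

The following classical result is used only in Sections~\ref{sec:conv} and~\ref{sec:moment} and their proofs. Let $\mathcal A$ be a family of measurable sets of VC dimension $d<\infty$, and let $S$ consist of $n$ independent points with law $P$. The VC inequality and Sauer's lemma \cite[Theorems~12.5 and~13.2]{DGL} give, for every $\epsilon>0$,
\begin{equation}
\label{eq:vc}
\PP\Big(\sup_{A\in\mathcal A}|P(A)-P_S(A)|>\epsilon\Big)\le8(n+1)^d\exp\Big(-\frac{n\epsilon^2}{32}\Big).
\end{equation}
If $C=\sup\ell<\infty$, then $L(h)-L_S(h)=\int_0^C(P-P_S)(\ell(\cdot,h)\ge\beta)\,d\beta$, and therefore
\begin{equation}
\label{eq:vcloss}
\PP\Big(\sup_{h\in\cM}|L_S(h)-L(h)|>\epsilon\Big)\le8(n+1)^{d(\cM)}\exp\Big(-\frac{n\epsilon^2}{32C^2}\Big).
\end{equation}

\end{document}
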